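\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\C}{\mathscr{C}}
\newcommand{\Esp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}

\title[Weighted Poincar\'e inequalities from one identity]
{On sharp weighted Poincar\'e inequalities in dimension one:
a proof by a single differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weighted Poincar\'e inequalities allow one to bound Sobol indices by means of
derivatives. Given a probability measure on an interval and a centered
monotonic function $g$, there is an explicit weight for which the Poincar\'e
constant equals one and is attained at $g$. This is the main theorem of a paper
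by Heredia, Joulin and Roustant. The known proofs use spectral theory, a
covariance representation, or the Cauchy--Schwarz inequality followed by
Fubini's theorem. We show that the product rule is enough: the integrands on
the two sides of the inequality differ by two squares and an exact derivative.
The same identity determines the saturating functions and gives the
intertwining bound used when there are none.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Global Sensitivity Analysis asks how much of the variance of an output
$f(X_1,\dots,X_d)$ is due to each of the independent inputs $X_i$. The total
Sobol index $S_i^{\mathrm{tot}}$ answers this question, but it is costly to
estimate. If the law $\mu_i$ of $X_i$ satisfies a Poincar\'e inequality with
weight $w_i$ and constant $C_P(\mu_i,w_i)$, one can use instead the bound
\[
S_i^{\mathrm{tot}}\,\Var f(X)\le C_P(\mu_i,w_i)\,
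\Esp\left[w_i(X_i)\Big(\frac{\partial f}{\partial x_i}(X)\Big)^2\right],
\]
see \cite{LIPG,RBI} for constant weights and \cite{HJR} for general ones.

To make this bound tight, Heredia, Joulin and Roustant \cite{HJR} adapt the
weight to the model. They choose a monotonic function $g$ close to the main
effect of $X_i$, and then the weight for which $g$ is an extremal function.
Their method rests on \cite[Theorem 3.1]{HJR}, which gives this weight, its
boundary values and its Poincar\'e constant. Our purpose is to prove that
theorem with as little machinery as possible.

\subsection{Contributions and plan}
The contribution is the proof, since the theorem is known. The idea is to
compare a test function with $g$ through the ratio of their \emph{primitives}
with respect to the measure. This has two advantages. The primitive of $g$ has
no zero inside the interval, although $g$ has one, so the ratio is never
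singular. The primitive of a test function with mean zero on a segment
vanishes at both ends of that segment, so there is no boundary term. What
remains is to differentiate one explicit function, which is done in
\eqref{eq:identity} below.

Section~\ref{sec:background} fixes the notation and reviews the earlier
proofs. Section~\ref{sec:proof} contains the theorem and its complete proof,
which quotes no result beyond the calculus of absolutely continuous functions.
Section~\ref{sec:compare} compares it with earlier arguments.
Sections~\ref{sec:equality} and~\ref{sec:nonsat} draw two further consequences
from the same identity.

\section{Background on weighted Poincar\'e inequalities}
\label{sec:background}

We keep the setting of \cite{HJR}. Let $-\infty\le a<b\le\infty$, infinite
endpoints being omitted from $[a,b]$. We use the following classes.
\begin{itemize}
\item $\C^{0,1}_+(a,b)$: continuous, piecewise $\C^1$ functions on $[a,b]$
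which are positive on $(a,b)$.
\item $\C^{1,2}_*(a,b)$: functions $g$ such that $g'$ or $-g'$ lies in
$\C^{0,1}_+(a,b)$.
\item $\mathcal P(a,b)$: probability measures $\mu(dx)=\rho(x)\,dx$ with
$\rho\in\C^{0,1}_+(a,b)$ and $\rho>0$ at each finite endpoint.
\item $\mathcal W(a,b)$, the weights: continuous functions on $[a,b]$ whose
restriction to $(a,b)$ is positive and piecewise $\C^1$.
\end{itemize}
A function is \emph{centered} if it is $\mu$-integrable with integral zero.
The space $H^1(\mu,w)$ consists of the weakly differentiable $f\in L^2(\mu)$
with $\int_a^b w\,(f')^2\,d\mu<\infty$. We always take the representative of
$f$ which is absolutely continuous on the compact subintervals of $(a,b)$.

\begin{Def}
For $\mu\in\mathcal P(a,b)$ and $w\in\mathcal W(a,b)$, the Poincar\'e constant
$C_P(\mu,w)$ is the infimum of the numbers $C$ such that
\begin{equation}\label{eq:poincare}
\int_a^b f^2\,d\mu\le C\int_a^b w\,(f')^2\,d\mu
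\qquad\text{for all centered } f\in H^1(\mu,w).
\end{equation}
A non-zero centered $f\in H^1(\mu,w)$ saturates the inequality if it gives
equality with $C=C_P(\mu,w)$.
\end{Def}

The inequality of Theorem~\ref{theo:main} below has been approached in three
ways. In \cite{HJR}, the function $g$ is recognized as an eigenfunction of
$-L_w$, where $L_wf=(wf'\rho)'/\rho$. One then needs a self-adjoint
realization of this operator, and the fact that a strictly monotonic
eigenfunction corresponds to the spectral gap, for which see Chen and Wang
\cite{CW}. The approach through Stein's method, due to Saumard \cite{Saumard}
for linear $g$ and to Ernst, Reinert and Swan \cite{ERS} in general, starts
from a representation of the covariance as a double integral. See also Germain
and Swan \cite[Theorem 2.4]{GS}.

The simplest earlier proof that we know is Klaassen's \cite{Klaassen}, which
extends arguments of L.~H.~Y.~Chen \cite{LChen} and Cacoullos \cite{Cacoullos};
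see the account in \cite[Section 1]{ERS}. In our notation, with $c$ the zero of
$g$, one bounds the variance of $f$ by $\int(f-f(c))^2\,d\mu$. One then applies
the Cauchy--Schwarz inequality in the form
\[
(f(x)-f(c))^2\le g(x)\int_c^x\frac{f'(y)^2}{g'(y)}\,dy,
\]
and exchanges the order of integration on each side of $c$. The base point $c$
can be avoided by integrating over pairs of points, at the price of a triple
integral \cite{ERS2}.

\section{Main results}

\subsection{The construction of the weight}
\label{sec:proof}
The following statement contains \cite[Theorem 3.1]{HJR}. As in \cite{GS}, the
inequality itself does not require $g\in L^2(\mu)$.

\begin{theo}\label{theo:main}
Let $\mu\in\mathcal P(a,b)$ and let $g\in\C^{1,2}_*(a,b)$ be centered. At each
finite endpoint $e$, assume that $g'(e)$ and $g''(e)$ are not both zero. Set
\[
w_g(x)=-\frac{1}{g'(x)\rho(x)}\int_a^x g\,d\mu,\qquad x\in(a,b).
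\]
\begin{itemize}
\item[(i)] The function $w_g$ extends to an element of $\mathcal W(a,b)$. At a
finite endpoint $e$, we have $w_g(e)=0$ if $g'(e)\ne0$, and
$w_g(e)=-g(e)/g''(e)>0$ if $g'(e)=0$.
\item[(ii)] Inequality \eqref{eq:poincare} holds with $w=w_g$ and $C=1$.
\item[(iii)] If $g\in L^2(\mu)$, in particular if $a$ and $b$ are finite, then
$C_P(\mu,w_g)=1$ and $g$ saturates the inequality.
\end{itemize}
\end{theo}

\begin{proof}
Changing $g$ into $-g$ does not change $w_g$, so we assume $g'>0$ on $(a,b)$.
Write $w=w_g$ and $G(x)=\int_a^x g\,d\mu$, so that
\begin{equation}\label{eq:system}
G'=g\rho,\qquad G=-wg'\rho.
\end{equation}

(i) Since $g$ is centered and strictly increasing, it is first negative and
then positive. Thus $G$ strictly decreases from $0$ and then strictly
increases back to $0$, and so $G<0$ on $(a,b)$. The quotient $w=-G/(g'\rho)$
is therefore positive, continuous and piecewise $\C^1$ on $(a,b)$. Let $x$
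tend to a finite endpoint $e$, where $G(e)=0$ and $\rho(e)>0$. If
$g'(e)\neq0$, then $w(x)\to0$. If $g'(e)=0$, then $G(x)/g'(x)\to G'(e)/g''(e)$,
whence $w(x)\to-g(e)/g''(e)$. This limit is non-negative because $w>0$, and
non-zero because $g(e)\ne0$.

\smallskip
(ii) Fix $a<s<t<b$. Let $u$ be absolutely continuous on $[s,t]$, let $U$ be a
primitive of $u\rho$, and put $r=U/G$. By \eqref{eq:system} we have
$U=-rwg'\rho$, and the product rule gives, almost everywhere,
\[
(2uU)'=\big(2u^2-2wrg'u'\big)\rho,\qquad
\Big(\frac{gU^2}{G}\Big)'=\big(2rgu-r^2g^2-wr^2(g')^2\big)\rho .
\]
Subtracting, we get
\begin{equation}\label{eq:identity}
\boxed{\;\frac1\rho\Big(2uU-\frac{gU^2}{G}\Big)'
=u^2-w\,(u')^2+(u-rg)^2+w\,(u'-rg')^2.\;}
\end{equation}
Now let $f\in H^1(\mu,w)$ be centered, and let
$m=\mu([s,t])^{-1}\int_s^t f\,d\mu$. Take $u=f-m$ and $U(x)=\int_s^x u\,d\mu$.
The function differentiated in \eqref{eq:identity} is absolutely continuous on
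$[s,t]$, and it vanishes at both ends because $U(s)=U(t)=0$. Integrating with
respect to $\mu$ and dropping the last two terms, we obtain
\[
\int_s^t f^2\,d\mu-m^2\mu([s,t])=\int_s^t u^2\,d\mu
\le\int_s^t w\,(f')^2\,d\mu .
\]
As $s\to a$ and $t\to b$ we have $m\to0$, and (ii) follows.

\smallskip
(iii) For $u=g$ and $U=G$ we have $r=1$, and \eqref{eq:identity} integrates to
\[
\int_s^t w\,(g')^2\,d\mu=\int_s^t g^2\,d\mu-\big[gG\big]_s^t .
\]
Since $|g|$ increases towards each endpoint, $|g(x)G(x)|$ is at most
$\int_a^x g^2\,d\mu$ for $x$ near $a$. As $G(x)=-\int_x^b g\,d\mu$, it is
likewise at most $\int_x^b g^2\,d\mu$ for $x$ near $b$. The bracket thus tends
to $0$ as $s\to a$ and $t\to b$. Hence $g\in H^1(\mu,w)$, and $g$ gives
equality in (ii).
\end{proof}

\subsection{Comparison with earlier arguments}
\label{sec:compare}
The proof involves no operator, so the self-adjointness and completeness
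conditions of \cite[Section 2]{HJR} play no role. It needs no covariance
formula, and no approximation of $f$ by smooth functions. Klaassen's argument
is also only a few lines long, and the gain over it lies in the tools and the
logical structure, not in the length. His two successive estimates, the
splitting at $c$ and the exchange of integrals are replaced by one pointwise
identity in one variable, integrated over segments that exhaust $(a,b)$. The
only inequality used in (ii) is that a square is non-negative.

The ideas behind \eqref{eq:identity} are classical. Completing a square with
the help of a solution of the associated differential equation goes back to
Jacobi and Picone, and Beesack \cite{Beesack} used it for inequalities of
Wirtinger type. Brascamp and Lieb \cite{BL} argue in this way in the
one-dimensional case of their variance inequality, which corresponds to
$g=-\rho'/\rho$. They divide $f-f(c)$ by $g$, so the zero of $g$ and the
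boundary terms require attention. Passing to primitives removes both
difficulties. It is an instance of the known duality between Neumann and
Dirichlet problems on an interval, see for example \cite[Section 3]{BCB}.

The ratio of primitives also appears in \cite[Section 2.1]{ERS}, as the
solution of a Stein equation. Finally, the integrated form of
\eqref{eq:identity} can be viewed as an explicit one-dimensional version of
H\"ormander's $L^2$ method, whose weighted variants are developed in
\cite{ABJ}. We claim only the combination of these ideas in
\eqref{eq:identity} and its use to prove Theorem~\ref{theo:main}, for which we
know no earlier source.

\subsection{The case of equality}
\label{sec:equality}
The applications in \cite{HJR} also use the fact that the saturating function
is unique up to a factor; see \cite[Theorem 2.4]{GS}. To recover this, we keep
the two terms that were dropped.

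\begin{prop}
In the setting of Theorem~\ref{theo:main}, let $f\in H^1(\mu,w_g)$ be centered
and put $r_f(x)=\int_a^x f\,d\mu\big/\int_a^x g\,d\mu$. Then
\[
\int_a^b\big(w_g\,(f')^2-f^2\big)\,d\mu\ge
\int_a^b\big((f-r_fg)^2+w_g\,(f'-r_fg')^2\big)\,d\mu .
\]
In particular, the left-hand side vanishes only if $f$ is a multiple of $g$.
\end{prop}

\begin{proof}
With the choices made in the proof of (ii), identity \eqref{eq:identity} gives
\[
\int_s^t\big(w_g\,(f')^2-u^2\big)\,d\mu
=\int_s^t\big((u-rg)^2+w_g\,(f'-rg')^2\big)\,d\mu .
\]
As $s\to a$ and $t\to b$, we have $u\to f$ and $r\to r_f$ pointwise, and
Fatou's lemma yields the inequality. If its left-hand side vanishes, then
$f=r_fg$ on $(a,b)$. Since $r_f'=(f-r_fg)\rho/G$, the function $r_f$ is then
constant.
\end{proof}

\subsection{When no saturating function is available}
\label{sec:nonsat}
For a prescribed weight, \cite[Theorem 3.2]{HJR} quotes a bound that Bonnefont
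and Joulin \cite{BJ} obtained by intertwining. This bound also follows from
\eqref{eq:identity}. Indeed, the proof of (ii) uses only that $g$ and $G$ are
$\C^1$ functions on $(a,b)$ satisfying \eqref{eq:system}, with $w>0$ and $G$
nowhere zero. It uses neither the integrability of $g$ nor the behaviour of
$G$ at the endpoints.

\begin{prop}
Let $\mu\in\mathcal P(a,b)$ and $w\in\mathcal W(a,b)$. Suppose that $h$,
$wh'\rho$ and $L_wh$ are $\C^1$ on $(a,b)$, that $h'$ has no zero there, and
that $M=(-L_wh)'/h'$ is positive. Then every centered $f\in H^1(\mu,w)$
satisfies
\[
\int_a^b f^2\,d\mu\le\int_a^b\frac{w}{M}\,(f')^2\,d\mu .
\]
In particular, $C_P(\mu,w)\le1/\inf M$ whenever $\inf M>0$.
\end{prop}

\begin{proof}
We may assume that the right-hand side is finite. Put $g=-L_wh$ and
$G=-wh'\rho$. Then $G$ has no zero, $G'=g\rho$ and $G=-(w/M)\,g'\rho$. This is
\eqref{eq:system} with $w/M$ in place of $w$, so the proof of
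Theorem~\ref{theo:main}\,(ii) applies unchanged.
\end{proof}

\end{document}
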